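# Can In-Context Learning Support Curiosity in Every Finite Markov Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner exposes its predictions, but not its beliefs about the environment. Elmoznino et al. (2026) asked whether predictions suffice to reward an agent for Bayesian information gain. They gave an asymptotic positive answer for environments without temporal structure, and argued that no practical reward exists in general Markov decision processes. We construct one. The learner imagines the policy continuing until it returns to its current state. The policy's memory is then rewound while the learner's is kept, and the reward measures how far the learner's prediction moves over repeated attempts. With $S$ states, $K$ possible successors per state-action pair and horizon $T$, the expected return of every adaptive policy is within $2SK\log(T+1)$ of its total information gain, which can itself be linear in $T$. Maximizing the reward is therefore optimal up to that amount. The bound holds for every prior and action set, without mixing, posterior consistency, resets or masked inputs. For learners with inverse-polynomial error it is optimal up to logarithmic factors, whereas under partial observability the unavoidable loss is exponential in the number of hidden states. We also determine, at finite horizon, how badly the two earlier rewards can perform, up to logarithmic factors for one and with a polynomial separation for the other.

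## 1 Introduction

Can a model that only predicts tell an agent where there is something to learn? The standard measure of learning is Bayesian information gain (BIG), the information that an observation carries about the environment's parameters (Lindley, 1956). A pretrained sequence model integrates those parameters out. A fair coin and an unknown fixed bit then receive the same prediction, although only the second is worth observing.

Trying twice separates the two. In Bayesian Experimental Design (BED), any experiment can be repeated at will, and Elmoznino et al. (2026) show that prediction-based rewards approach BIG there. In a temporal environment, trying twice requires getting back to the same state. The way back may be unknown, and actions may be irreversible. Elmoznino et al. recover BIG in this setting only by assuming mixing and masking an unboundedly long block of observations. They leave a usable construction open.

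Our starting point is that *the policy being evaluated already knows the way back*. A trajectory on $S$ states returns to its current state at all but $S$ of its steps. So a typical transition can be retried by letting the policy return and then rewinding its memory. The environment is never reset. We make the following contributions:

1. We define a reward from next-step predictions alone, and prove that its maximizers collect all but $2SK\log(T+1)$ of the optimal information (Theorem 2). The guarantee is stable under errors in the learner and extends, at a slower rate, to continuous states (Theorem 3).
2. We show that every method using a slightly inexact learner can lose $\min(T,SK)$, up to logarithmic factors (Theorem 4).
3. We show that under partial observability, $O(\log T)$ hidden states force a nearly linear loss (Theorem 5).
4. In BED, we prove that the reward $r^{\rm sum}$ of Elmoznino et al. is within a polylogarithmic factor of optimal, and that classical learning progress $r^{\rm dl}$ is not (Theorem 6).

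## 2 Problem Setting and Notation

**Environment.** A Bayes-Adaptive MDP (BAMDP) draws a parameter $\theta$ and an initial state $s_0$, and then generates $s_t\sim p(\cdot\mid s_{t-1},a_{t-1},\theta)$. We write $h_t=(s_0,a_0,\dots,s_{t-1},a_{t-1})$. Episodes have $T\ge2$ transitions. A policy $\pi(a_t\mid h_t,s_t)$ may be randomized and history-dependent, but does not see $\theta$. All spaces are standard Borel and logarithms are natural.

**Intrinsic curiosity objective.** Let $\mathrm{BIG}_t=I(s_t;\theta\mid h_t)$, evaluated at the realized history, and put
$$\mathrm{BIG}(\pi)=\mathbb E_\pi\sum_{t=1}^T\mathrm{BIG}_t,\qquad \mathrm{OPT}=\sup_\pi \mathrm{BIG}(\pi).$$
Thus $\mathrm{BIG}(\pi)$ is the mutual information between $\theta$ and the trajectory, given $s_0$. We call $\mathrm{OPT}-\mathrm{BIG}(\pi)$ the *regret* of $\pi$.

**In-context learner.** Unless stated otherwise, the learner is the posterior predictive
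$$\rho(s_t\mid h_t)=\int p(s_t\mid s_{t-1},a_{t-1},\theta)\,p(d\theta\mid h_t).$$
Our reward queries it only on complete trajectories that start at $s_0$ and could occur in the environment.

**Size parameters.** We partition the states into $S$ *cells*, such that $p(\cdot\mid s,a,\theta)$ depends on $s$ only through its cell. Single states always form such a partition. BED is the case $S=1$.

Let $\gamma_n$ be the most that $n$ trials of *one* state-action pair can reveal:
$$\gamma_n=\sup I(\theta;y_1,\dots,y_n),\qquad y_i\overset{\rm iid}{\sim}p(\cdot\mid s,a,\theta).$$
The supremum is over $s$, $a$ and all distributions of $\theta$, and we assume it is finite. Suppose each pair has at most $K$ possible successors across all $\theta$. The outcome counts are then a sufficient statistic, so
$$\gamma_n\le (K-1)\log(n+1).\tag{1}$$
None of these parameters restricts the number of actions or the dependence between different pairs under the prior.

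## 3 Prior Work on Intrinsic Curiosity

**Learning progress and information gain.** Rewarding improvements of a predictor goes back to Schmidhuber (1991). Storck et al. (1995) reward the divergence between successive estimates of a transition, and our reward sums terms of that form. Sun et al. (2011) and Orseau et al. (2013) study agents that maximize BIG using an explicit posterior. Bellemare et al. (2016) show that prediction gain bounds information gain from above. Viteri et al. (2026) examine the maximizers of several intrinsic rewards under a different criterion of exploration.

**Rewards from in-context learners.** Elmoznino et al. (2026) is the closest work. They prove that no function of finitely many likelihoods on subsets of the realized trajectory is an unbiased estimator of BIG in all BAMDPs. Their reward $r^{\rm sum}$, which extends that of Azar et al. (2019), has a persistent per-step bias in temporal environments. Their positive results concern the limiting value of one step's reward. To our knowledge, no earlier work bounds the regret of a policy that maximizes a reward computed from predictions alone in general BAMDPs.

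**Uncertainty from imagined data.** Predictive resampling recovers posterior uncertainty by generating future data (Fong et al., 2023), and has been applied to language models (Falck et al., 2024). Jayasekera et al. (2025) lower-bound epistemic uncertainty through imagined auxiliary queries. We use the same principle. In those works a query can be repeated freely, which is the property that temporal environments lack.

**Mixtures of Markov chains.** Diaconis and Freedman (1980) identify a mixture of recurrent Markov chains from the exchangeability of its excursions; see also Fortini and Petrone (2017). We borrow the excursion decomposition, and use it for controlled, finite-horizon processes that need not be recurrent.

## 4 Computing Intrinsic Rewards by Rewinding the Policy

Section 4.1 defines the reward and Section 4.2 gives its guarantees. Section 4.3 shows that they cannot be improved by much. Section 4.4 compares with earlier rewards in BED.

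### 4.1 The Rewind Reward

Fix $h_t$. An *excursion* plays $a_{t-1}$ and then follows a *return policy* until the state is again in the cell of $s_{t-1}$. Its length $\lambda\ge1$ is its number of transitions. The return policy sees only $h_t$ and the current excursion. It may give up, in which case $\lambda=\infty$.

By default the return policy is $\pi$ itself, continuing from $h_t$ and giving up when its clock reaches $T$.

**Definition 1 (Rewind reward).** Starting from context $h_t$, generate consecutive excursions $e_1,e_2,\dots$, sampling the states from $\rho$. After each excursion, rewind the policy's memory and clock to $h_t$, but keep everything in the context of $\rho$. Stop when the policy gives up or $N$ transitions have been generated. Let $L_j=\lambda_1+\dots+\lambda_j$, and let
$$q_j=\rho(\,\cdot\mid h_t,e_1,a_{t-1},\dots,e_j,a_{t-1})$$
be the prediction for the retried transition after $j$ excursions. The reward is
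$$r^{\rm rew}_t=\sum_{j\ge1}\Big(1-\frac{L_j}{N}\Big)_+\,\mathrm{KL}(q_j\,\|\,q_{j-1}).\tag{2}$$

For a fair coin every $q_j$ is the same, so the reward is zero. The same holds for any transition whose law is known, so temporally correlated noise also earns nothing. For an unknown fixed bit, $q_1$ is a point mass and the reward is $(1-\lambda_1/N)_+\log2$.

We write $J(\pi)=\mathbb E_\pi\sum_t r^{\rm rew}_t$. Choosing one $t$ uniformly and paying $T\,r_t^{\rm rew}$ estimates $J(\pi)$ without bias, at the cost of one autoregressive rollout per episode.

### 4.2 Guarantees in General BAMDPs

The reward never overpays on average, and its shortfall is controlled by the cost of returning.

**Theorem 1 (Bias of one step).** *For any return policy, let $\delta_t=\mathbb E[\min(\lambda_1/N,1)\mid h_t]$. Then*
$$0\;\le\;\mathrm{BIG}_t-\mathbb E[r^{\rm rew}_t\mid h_t]\;\le\;\delta_t\,(\gamma_N+\log N).$$

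The proof is in Appendix A.2. The difficulty is that failure to return depends on $\theta$. Retries may end soonest in exactly the environments that the learner predicts worst. A change of prior shows that this selection effect costs only the term $\log N$.

If some return policy has mean return time $D<\infty$, the bias is at most $DK\log(N+1)/N$. So the reward converges to BIG wherever such a return policy exists. Our main result needs no assumption about returns.

**Theorem 2 (Near-optimal curiosity in general BAMDPs).** *Take $N=T$, with each policy as its own return policy. Let $R(\pi)\le S$ be the expected number of distinct cells that $\pi$ visits. In every BAMDP and for every policy,*
$$0\;\le\;\mathrm{BIG}(\pi)-J(\pi)\;\le\;2R(\pi)\,(\gamma_T+\log T).$$
*In particular, with at most $K$ successors per pair, every $\hat\pi$ with $J(\hat\pi)\ge\sup_\pi J(\pi)-\xi$ satisfies*
$$\mathrm{BIG}(\hat\pi)\;\ge\;\mathrm{OPT}-2SK\log(T+1)-\xi .$$

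The proof is in Appendix A.3. Since the first bound holds policy by policy, the conclusion also holds within any restricted policy class.

For scale, suppose there are at least $T$ actions, and each pair has an independent, unknown, deterministic successor chosen uniformly among $K$. Then $\mathrm{OPT}=T\log K$, while the regret is logarithmic in $T$.

Theorem 2 is consistent with the impossibility theorem of Elmoznino et al., which concerns exact unbiasedness. It limits how much that obstruction can matter. Suppose two BAMDPs with the same $S$ states and at most $K$ successors per pair make the same predictions for $2T$ steps. Then they have the same $J$, so their values of $\mathrm{BIG}(\pi)$ differ by at most $2SK\log(T+1)$.

**Inexact learners and continuous states.** Call a learner $\hat\rho$ *$\eta$-accurate* if, for every policy, its law of the first $2T$ transitions is within total variation $\eta$ of the true law. Call cells *$\varepsilon$-approximate* if, for every $a$ and $\theta$, the kernels at two states of one cell are within total variation $\varepsilon$.

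Suppose that all kernels and all predictions of $\hat\rho$ have density at most $\Lambda$ with respect to a known probability measure $\mu$. On $S$ states we can take $\mu$ uniform and $\Lambda=S$. For an integer $k\ge2$, write $q^\circ=(1-\frac1k)q+\frac1k\mu$. Run Definition 1 with $\hat\rho$ and $N=T$ for at most $k$ excursions, and pay
$$\hat r_t=\sum_{j\ge1}\Big(1-\frac{L_j}T-\frac jk\Big)_+\mathrm{KL}(\hat q_j^\circ\,\|\,\hat q_{j-1}^\circ).$$
Let $\hat J(\pi)$ be the expected return. The histories $h_t$ may be drawn from the environment or from $\hat\rho$.

**Theorem 3 (Stability).** *With an $\eta$-accurate learner and $S$ cells that are $\varepsilon$-approximate, every policy satisfies*
$$|\mathrm{BIG}(\pi)-\hat J(\pi)|\le\Big(2S+\frac Tk\Big)(\gamma_k+\log k)+\frac Tk\log(e\Lambda k)+9\Lambda Tk^2(2\eta+k\varepsilon).$$

The proof is in Appendix A.4. A maximizer of $\hat J$ has regret at most twice this bound. Two cases are of interest.

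- On $S$ states, $k=T$ and $\eta\le1/(ST^3)$ give regret $O(SK\log T)$.
- On $[0,1]^d$, suppose the kernels have bounded densities, are uniformly Lipschitz in the state in total variation, and have $\gamma_k=O(\log k)$. With an exact learner, cubes of side $k^{-4}$ and $k=\lceil T^{1/(4d+1)}\rceil$ give regret $O(T^{1-1/(4d+1)}\log T)$. No state needs to be visited twice.

**Summary.** Individual rewards can be badly biased, for example just before an irreversible step. Few steps can be of this kind, so the total bias is small for all policies at once.

### 4.3 Limits on Curiosity From Inexact Learners

We now allow arbitrary methods. Given a tolerance $\eta\in(0,\frac12]$, a *training procedure* receives a learner $\hat\rho$ and outputs a policy. It may evaluate $\hat\rho$ on any number of contexts of any length, and so can marginalize over masks and gaps. It may also run up to $1/(2\eta)$ episodes in the environment, each with a fresh $\theta$. It is not told $\theta$ or the prior. Below, $c>0$ is a universal constant.

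**Theorem 4 (The cost $SK$ is necessary).** *Let $S\ge18$ and $3\le K\le S$. For every training procedure there is a BAMDP with at most $S$ states, two actions and at most $K$ successors per pair, together with an $\eta$-accurate learner, on which the expected regret is at least*
$$c\,\frac{\min(T,SK)}{\log^2(S/\eta)}.$$

The proof is in Appendix A.6. Regret never exceeds $T\log K$. At $\eta=1/(ST^3)$, Theorems 3 and 4 therefore show that the minimax regret is $\min(T,SK)$, up to factors logarithmic in $S$ and $T$.

Rewinding requires the agent to recognize that it has returned. In a partially observed environment, the policy and the learner see observations in place of states, and BIG is defined from those observations.

**Theorem 5 (Partial observability has exponential cost).** *For every training procedure there is a partially observed environment with $O(\log T)$ hidden states, five observations and $T$ actions, together with an $\eta$-accurate learner, on which the expected regret is at least $cT/\log^2(1/\eta)$.*

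The proof is in Appendix A.7.

**Summary.** With an inverse-polynomially accurate learner, the cost of temporal structure is polynomial in the number of observed states. It can be exponential in the number of hidden states.

### 4.4 Bayesian Experimental Design Setting

In BED, Theorem 2 gives regret at most $2K\log(T+1)$. The two rewards that Elmoznino et al. propose for this setting are
$$r_t^{\rm sum}=\sum_{u=t+1}^T\log\frac{\rho(s_u\mid h_u)}{\rho(s_u\mid h_{u\setminus t})},\qquad r_t^{\rm dl}=\log\frac{\rho(s_{t+1}=s_t\mid h_t,s_t,a_t=a_{t-1})}{\rho(s_t\mid h_t)},$$
where $h_{u\setminus t}$ omits the pair $(a_{t-1},s_t)$. They found that both work well empirically, and left their comparison open. In the worst case the two are far apart.

**Theorem 6 (Maximizers of $r^{\rm sum}$ and $r^{\rm dl}$).** *Consider BED with finitely many actions and $K$ outcomes.*

*(a) Every maximizer of the expected $r^{\rm sum}$ return has $\mathrm{BIG}\ge \mathrm{OPT}/(15\log^2(eT))-K$.*

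*(b) For even $T$ there is an environment with $K=2$ and $\mathrm{OPT}=T\log2$ in which every such maximizer has $\mathrm{BIG}=\mathrm{OPT}/2$.*

*(c) For $T\ge100$ there is an environment with $K=2$ and $\mathrm{OPT}\ge\sqrt T/3$ in which every maximizer of the expected $r^{\rm dl}$ return has $\mathrm{BIG}\le\log(eT)$.*

The proof is in Appendix A.8. In examples (b) and (c), the rewind reward has regret at most $4\log(T+1)$.

## 5 Discussion and Future Work

Next-step predictions suffice for near-optimal information gathering in Markov environments, up to an additive cost that we have determined within logarithmic factors. Our results are theoretical, and several questions remain.

**Large state spaces.** Theorem 2 is informative when $\mathrm{OPT}\gg SK\log T$. This requires many more actions than one per cell, and episodes long enough to revisit cells. Theorem 1 also covers small action sets, provided returns are possible and rollouts are long. Theorem 4 shows that further progress needs assumptions on the prior or a richer interface to the learner. We do not claim that the exponent for continuous states is sharp.

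**Training the in-context learner.** Theorem 3 assumes accuracy under every policy. Low loss under uniformly random actions does not by itself provide this. Rewound rollouts are valid trajectories of the environment, so they could be collected as additional training data.

**Optimizing the reward.** We bound the regret of approximate maximizers, and do not address the cost of finding them. The objective depends on $\pi$ through the imagined actions too, so a policy gradient must include those actions. Alternatively, a separate return policy can be optimized jointly with $\pi$. By Theorem 1, no return policy can raise the expected reward above BIG.

## A Proofs for Theoretical Results

We use the following standard identity, usually in conditional form. If a random distribution $P$ has mean $\bar P$, then for every fixed $Q$,
$$\mathbb E\,\mathrm{KL}(P\|Q)=\mathbb E\,\mathrm{KL}(P\|\bar P)+\mathrm{KL}(\bar P\|Q).\tag{3}$$
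We write $H_{\rm bin}$ for binary entropy, and recall that $H_{\rm bin}(x)\le x\log(e/x)$.

### A.1 Retries That Stop at an Unknown Rate

**Lemma 1.** *Let $e_1,e_2,\dots$ be i.i.d. given $\theta$. Let $y_j$ be a fixed function of $e_j$ with conditional law $p_\theta=p(\cdot\mid s,a,\theta)$. Put $q_j=\mathbb E[p_\theta\mid e_{1:j}]$ and $Z_j=\mathrm{KL}(p_\theta\|q_j)$. If $f(\theta)\in[0,1]$ has mean $\delta>0$, then*
$$\mathbb E\Big[f(\theta)\sum_{j=0}^{n-1}Z_j\Big]\le\delta\Big(\gamma_n+\log\frac1\delta\Big).$$

*Proof.* Let $\tilde{\mathbb P}$ be the law obtained by reweighting the prior by $f/\delta$, and let $\tilde q_j=\tilde{\mathbb E}[p_\theta\mid e_{1:j}]$. The left side equals $\delta\sum_{j<n}\tilde{\mathbb E}Z_j$. By (3),
$$\tilde{\mathbb E}Z_j=\tilde{\mathbb E}\,\mathrm{KL}(p_\theta\|\tilde q_j)+\tilde{\mathbb E}\,\mathrm{KL}(\tilde q_j\|q_j).$$

Again by (3), $\tilde q_j$ minimizes the first term among predictors that use $e_{1:j}$. Comparing with the best predictor that uses only $y_{1:j}$ bounds this term by $\tilde I(\theta;y_{j+1}\mid y_{1:j})$. These bounds sum to $\tilde I(\theta;y_{1:n})\le\gamma_n$.

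The second term compares the two conditional laws of $y_{j+1}$ given $e_{1:j}$. By data processing, replacing $y_{j+1}$ by $e_{j+1}$ can only increase it. The usual chain-rule argument for Bayesian mixtures (e.g., Hutter, 2005) then bounds its sum over $j<n$ by
$$\mathrm{KL}(\tilde{\mathbb P}_{e_{1:n}}\|\mathbb P_{e_{1:n}})\le \mathrm{KL}(\tilde{\mathbb P}_\theta\|\mathbb P_\theta)=\tilde{\mathbb E}\log\frac{f}{\delta}\le\log\frac1\delta.\qquad\square$$

### A.2 Proof of Theorem 1

**Step 1: Excursions are conditionally i.i.d.** Condition on $h_t$ throughout. We may assume that the return policy gives up after $N$ transitions, since this changes neither (2) nor $\delta_t$.

Sampling sequentially from $\rho$ has the same law as drawing $\theta$ from its posterior and running the true dynamics. Every excursion starts in the same cell, with the same action and the same policy memory. We can therefore draw an infinite sequence $e_1,e_2,\dots$, i.i.d. given $\theta$, and obtain the rollout by concatenating them until it stops.

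The first state $y_j$ generated in $e_j$ has law $p_\theta=p(\cdot\mid s_{t-1},a_{t-1},\theta)$. Whenever $L_j<N$, the prediction in Definition 1 equals $q_j=\mathbb E[p_\theta\mid e_{1:j}]$. Use this formula to define $q_j$ for all $j$, and define $Z_j$ as in Lemma 1. Then $\mathbb EZ_j\le\mathbb EZ_0=\mathrm{BIG}_t<\infty$.

**Step 2: An exact formula for the bias.** Let $w_j=(1-L_j/N)_+$, so that $w_0=1$ and $w_N=0$. By (3),
$$\mathrm{KL}(q_j\|q_{j-1})=\mathbb E[Z_{j-1}-Z_j\mid e_{1:j}].$$
Since $w_j$ is a function of $e_{1:j}$, summation by parts gives
$$\mathbb E\,r^{\rm rew}_t=\sum_{j=1}^N\mathbb E[w_j(Z_{j-1}-Z_j)]=\mathbb EZ_0-\sum_{j=0}^{N-1}\mathbb E[(w_j-w_{j+1})Z_j].\tag{4}$$
The last sum is non-negative, which proves the first inequality.

**Step 3: Bounding the sum.** We have $w_j-w_{j+1}\le\min(\lambda_{j+1}/N,1)$. Given $\theta$, the length $\lambda_{j+1}$ is independent of $Z_j$. So the sum is at most $\mathbb E[f(\theta)\sum_{j<N}Z_j]$, where
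$$f(\theta)=\mathbb E[\min(\lambda_1/N,1)\mid\theta].$$
This function has mean $\delta_t\ge1/N$, and Lemma 1 completes the proof. $\square$

### A.3 Proof of Theorem 2

On an actual trajectory of $\pi$, let $\lambda^{(t)}$ be the number of transitions from time $t-1$ to the next visit to the cell of $s_{t-1}$. Set $\lambda^{(t)}=\infty$ if there is no such visit by time $T$. Given $h_t$, this variable has the same law as the imagined length $\lambda_1$.

Group the steps $t$ by the cell of $s_{t-1}$. Within a group, at most one $\lambda^{(t)}$ is infinite. The finite ones are lengths of disjoint time intervals, so they sum to at most $T$. Hence
$$\sum_{t=1}^T\mathbb E\,\delta_t=\mathbb E\sum_{t=1}^T\min(\lambda^{(t)}/T,1)\le2R(\pi).\tag{5}$$
Summing Theorem 1 over $t$ gives the first claim.

By (1), $\gamma_T+\log T\le K\log(T+1)$. So for every $\pi$,
$$\mathrm{BIG}(\hat\pi)\ge J(\hat\pi)\ge J(\pi)-\xi\ge\mathrm{BIG}(\pi)-2SK\log(T+1)-\xi.\qquad\square$$

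### A.4 Proof of Theorem 3

**Step 1: An ideal rollout.** Fix $t$. Let $\mathbb P$ be the law in which $h_t$ comes from the environment, and the excursions are i.i.d. given $(\theta,h_t)$, each started from $s_{t-1}$ itself. Define $q_j$ and $Z_j$ under $\mathbb P$ as before. Let $r_t^\circ$ be $\hat r_t$ with $q_j$ in place of $\hat q_j$.

Put $w_j=(1-L_j/T-j/k)_+$ and $Z_j^\circ=\mathrm{KL}(p_\theta^\circ\|q_j^\circ)\le Z_j$. Smoothing is affine and $w_k=0$, so the derivation of (4) gives, conditionally on $h_t$,
$$\mathbb E\,r_t^\circ=\mathbb EZ_0^\circ-\sum_{j<k}\mathbb E[(w_j-w_{j+1})Z_j^\circ].$$
Apply Lemma 1 with $f(\theta)=\mathbb E[\min(\lambda_1/T+1/k,1)\mid\theta]\ge 1/k$. It shows that the sum lies between $0$ and $(\delta_t+1/k)(\gamma_k+\log k)$.

The term $\mathbb EZ_0^\circ$ is the information in an outcome that is replaced by a draw from $\mu$ with probability $1/k$. Revealing whether it was replaced adds at most $H_{\rm bin}(1/k)$, and yields information $(1-1/k)\mathrm{BIG}_t$. Since $\mathrm{BIG}_t\le\mathbb E\,\mathrm{KL}(p_\theta\|\mu)\le\log\Lambda$,
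$$0\le\mathrm{BIG}_t-\mathbb EZ_0^\circ\le\tfrac1k\log(e\Lambda k).$$
Together with (5), these bounds give the first two terms of the theorem.

**Step 2: The actual rollout is close in law.** Let $\hat{\mathbb P}$ be the actual joint law of $h_t$ and the rollout. Starting an excursion from another state of the same cell costs at most $\varepsilon$ in total variation, and this happens at most $k$ times.

Following $\pi$ and then rewinding is itself a policy with at most $2T$ transitions. Generating everything from $\hat\rho$ therefore costs at most $\eta$. Drawing $h_t$ from the environment instead costs at most another $\eta$. Thus
$$\mathrm{TV}(\mathbb P,\hat{\mathbb P})\le\zeta:=2\eta+k\varepsilon .$$

**Step 3: The predictions are close.** If two joint laws of $(X,Y)$ are within total variation $\zeta$, then their conditional laws of $Y$ given $X$ are within $2\zeta$ on average under either law. When $w_j>0$, the rollout includes $y_{j+1}$. Its conditional law given the past is $q_j$ under $\mathbb P$ and $\hat q_j$ under $\hat{\mathbb P}$. Hence
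$$\mathbb E_{\mathbb P}\big[\mathbf 1\{w_j>0\}\,\|q_j-\hat q_j\|_1\big]\le4\zeta .$$

Smoothed densities lie in $[1/k,\Lambda]$. On that range, the KL integrand $x\log(x/x')-x+x'$ is $\Lambda k$-Lipschitz in each argument. The reward has at most $k$ terms, so $\mathbb E_{\mathbb P}|r_t^\circ-\hat r_t|\le8\Lambda k^2\zeta$.

Finally, $0\le\hat r_t\le k\log(\Lambda k)\le\Lambda k^2$. Changing $\mathbb P$ to $\hat{\mathbb P}$ therefore moves its mean by at most $\Lambda k^2\zeta$. Summing over $t$ gives the last term. $\square$

### A.5 Two Tools for the Lower Bounds

Priors with matching moments are a standard tool in entropy estimation (Jiao et al., 2015; Wu and Yang, 2016), and Elmoznino et al. use them qualitatively. The order $\ell^{-2}$ below is known from polynomial approximation. We include a direct proof.

**Lemma 2.** *For every integer $\ell\ge1$ there are laws $\nu_+,\nu_-$ on $[0,1]$ with the same first $\ell$ moments and*
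$$g:=\mathbb E_{\nu_-}H_{\rm bin}(u)-\mathbb E_{\nu_+}H_{\rm bin}(u)\ge\frac1{27\ell^2}.$$

*Proof.* Put $u=(1-\cos\phi)/2$. Multiply the Fourier series $\log u=-2\log2-2\sum_{j\ge1}\cos(j\phi)/j$ by $u$, and add the same expression at $\pi-\phi$. This gives
$$-H_{\rm bin}(u)=\text{const}+2\sum_{j\ge2\text{ even}}\frac{\cos j\phi}{j(j^2-1)}.$$

Let $F(\phi)=\sum_{|i|<\ell}(1-|i|/\ell)\cos i\phi\ge0$ be the Fejér kernel. Under $\nu_\pm$, give $\phi$ the probability density $F(\phi)(1\pm\cos2\ell\phi)/2\pi$ on $[-\pi,\pi]$. Then, for $j\ge0$,
$$\mathbb E_{\nu_+}\cos j\phi-\mathbb E_{\nu_-}\cos j\phi=(1-|j-2\ell|/\ell)_+ .$$
This vanishes for $j\le\ell$, so the moments of $u$ agree. It also vanishes for $j\ge3\ell$, and its sum over even $j$ is $(F(0)+F(\pi))/2\ge\ell/2$. Therefore $g\ge\ell/(3\ell)^3$. $\square$

In particular, $\ell$ flips of a coin have the same joint law whether its bias is drawn from $\nu_+$ or from $\nu_-$.

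**Lemma 3.** *Let $M_0,M_1$ be environments whose first action selects one of two wings. Suppose that for every policy, their laws of the infinite observed trajectory are within total variation $\eta$. Suppose also that in $M_i$, regret is at least $\Delta$ times the probability of selecting wing $1-i$. Then every training procedure has expected regret at least $\Delta/4$ in one of them, with an $\eta$-accurate learner.*

*Proof.* In both cases supply the exact learner of $M_0$, which is $\eta$-accurate for both. After at most $1/(2\eta)$ episodes, the laws of the procedure's output are within total variation $1/2$. So the two probabilities of selecting the wrong wing sum to at least $1/2$. $\square$

### A.6 Proof of Theorem 4

**Step 1: Construction.** Put
$$\kappa=\min\Big(\Big\lfloor\frac{K-1}2\Big\rfloor,\Big\lfloor\frac{S-2}{16}\Big\rfloor\Big),\qquad n=\Big\lfloor\frac{S-2}{4\kappa}\Big\rfloor\ge4,\qquad m=n\kappa^2 .$$
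Then $m=\Omega(SK)$ and $4\le m\le S^2$.

There is a start state, an absorbing dead state, and two wings. Each wing has states $(i,x,b)\in\mathbb Z_n\times[\kappa]\times\{0,1\}$, and $m$ coins with biases $u_{i,x,x'}$. The first action enters a wing at a fixed state, and later actions have no effect.

From $(i,x,b)$ the agent dies with probability $d=2/m$. Otherwise it draws $x'$ uniformly, flips coin $(i,x,x')$ to get $b'$, and moves to $(i+1,x',b')$. This uses $2+4n\kappa\le S$ states and $2\kappa+1\le K$ successors.

The parameter $\theta$ lists all the biases. Take $\ell=\max(20,\lceil\log_2(m/\eta)\rceil)$ in Lemma 2. In $M_0$ the biases are independent, with law $\nu_+$ in wing $0$ and $\nu_-$ in wing $1$. In $M_1$ the roles are exchanged.

**Step 2: Coins are rarely flipped many times.** The *route*, meaning the sequence of pairs $(i,x)$ up to death, is independent of $\theta$. After a flip of a given coin, the expected number of later flips of that coin is
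$$\sum_{j\ge1}\frac{(1-d)^{jn}}{\kappa^2}\le\frac1{\kappa^2nd}=\frac12 .$$
Let $N_e$ count the flips of coin $e$, either by time $T$ or over all time. By the Markov property,
$$\mathbb P(N_e>j)\le2^{-j}\,\mathbb P(N_e\ge1).\tag{6}$$
Given a route on which every coin is flipped at most $\ell$ times, the bits have the same law in both models. The trajectory laws are therefore within total variation $m2^{-\ell}\le\eta$.

**Step 3: The information differs.** Now count flips up to time $T$. Let $H_\pm(j)$ be the entropy of $j$ flips of one coin with bias drawn from $\nu_\pm$. The coins are independent given the route, so a wing with prior $\nu_\pm$ yields total information
$$V_\pm=\sum_e\mathbb E\big[H_\pm(N_e)-N_e\,\mathbb E_{\nu_\pm}H_{\rm bin}(u)\big].$$
We have $H_+(j)=H_-(j)$ for $j\le\ell$, and $|H_+(j)-H_-(j)|\le j$ always. By (6),
$$\mathbb E[N_e\mathbf 1\{N_e>\ell\}]\le(\ell+2)2^{-\ell}\,\mathbb EN_e .$$
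For $\ell\ge20$ we have $(\ell+2)2^{-\ell}\le1/(54\ell^2)$. Hence
$$V_+-V_-\ge\frac1{54\ell^2}\sum_e\mathbb EN_e=\frac1{54\ell^2}\sum_{j=1}^{T-1}(1-d)^j\ge\frac{\min(T-1,\lfloor m/2\rfloor)}{216\,\ell^2},$$
where we used $(1-d)^j\ge1/4$ for $j\le m/2$. Apply Lemma 3 with $\Delta=V_+-V_-$. $\square$

### A.7 Proof of Theorem 5

**Step 1: Construction.** Let $n=\lceil16\log(T+1)\rceil$. By Hoeffding's inequality, two uniform words in $[4]^n$ agree in more than $n/2$ places with probability at most $e^{-n/8}$. A union bound gives $T+1$ words with pairwise agreement at most $n/2$. Their graphs $A_1,\dots,A_{T+1}\subset[n]\times[4]$ have size $n$ and pairwise intersections of size at most $n/2$.

The hidden states are a start state, an absorbing dead state, and one copy of $[n]\times[4]$ for each wing. The parity of the first action selects a wing and places the hidden state uniformly in $A_1$, with a fixed observation. After that, action $i\in[T]$ works as follows.

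- If the hidden state is in $A_i$, the agent observes a fixed bit $v_i$ and one flip of a coin with bias $u_i$. The hidden state is redrawn uniformly from $A_{i+1}$.
- Otherwise the agent dies, and observes a death symbol from then on.

The parameter $\theta$ lists the $v_i$ and $u_i$ of both wings, all independent. The $v_i$ are fair. The $u_i$ have law $\nu_+$ in one wing and $\nu_-$ in the other, as in Appendix A.6, now with $\ell=\lceil\log_2(1/\eta)\rceil$.

**Step 2: Indistinguishability.** After the agent survives action $i$, its hidden state is uniform on $A_{i+1}$, independently of $\theta$ and the observations. So it survives any next action other than $i+1$ with probability at most $1/2$.

Flipping one coin $\ell+1$ times requires surviving at least $\ell$ such actions. This has probability at most $2^{-\ell}\le\eta$. Every history in which no coin is flipped that often has the same probability in both models. So the trajectory laws are within total variation $\eta$.

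**Step 3: The information differs.** Survival itself carries no information about $\theta$. The first successful use of an action yields $\log2+I_\pm$, where
$$I_\pm=H_{\rm bin}(\mathbb Eu)-\mathbb E_{\nu_\pm}H_{\rm bin}(u)\ge0,\qquad I_+-I_-=g .$$
Any later use yields at most $\log2$, because $v_i$ is already known.

Hence no policy gains more than $(T-1)(\log2+I_-)$ in the $\nu_-$ wing. Playing $1,2,\dots,T-1$ in the other wing gains $(T-1)(\log2+I_+)$. Apply Lemma 3 with $\Delta=(T-1)g$. $\square$

### A.8 Proof of Theorem 6

**Part (a), Step 1: $r^{\rm sum}$ under adaptive policies.** Given $(h_t,s_t)$, the rest of the policy defines a channel from $\theta$ to the future trajectory. The reward $r_t^{\rm sum}$ is the log-ratio of the output laws of this channel for the inputs $p(\theta\mid h_t,s_t)$ and $p(\theta\mid h_t)$, since the policy's action probabilities cancel. Its conditional mean is therefore a KL divergence.

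Data processing gives $0\le\mathbb E[r_t^{\rm sum}\mid h_t]\le\mathrm{BIG}_t$. If the next $m$ actions are committed to repeat $a_{t-1}$, it also gives
$$\mathbb E[r_t^{\rm sum}\mid h_t]\ge I(s_t;s_{t+1:t+m}\mid h_t).$$
By the upper bound, it suffices to exhibit one policy whose return is at least the claimed value.

**Step 2: The value of a block.** Play one action $1+m$ times from some history, with outcomes $y_1,y_2,\dots$. Let $z_j=I(\theta;y_{j+1}\mid y_{1:j})$. This sequence is non-increasing, so $z_n\le\gamma_n/n$ and the block's information is at most $(1+m)z_0$.

By Step 1 and exchangeability, trial $i+1$ earns at least $z_i-z_m$. So the block earns at least
$$\sum_{i=0}^m(z_i-z_m)=\sum_{j=1}^m j\,(z_{j-1}-z_j).$$
Put $b=\log(eT)$ and fix $n\le T$. Draw $m\in\{0,\dots,n\}$ with $\mathbb P(m\ge j)=1/(4bj)$ for $1\le j\le n$. Then $\mathbb Em\le1/4$, and the block earns at least $(z_0-\gamma_n/n)/(4b)$ on average.

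**Step 3: Inserting blocks.** The claim is trivial for $T=2$, so let $T\ge3$, and let $\pi^*$ be optimal. For $n=1,2,4,\dots$, consider the windows $W_n=\{t\ge1:2n\le T-t<4n\}$. At most $1.5b$ of them are non-empty, and they cover all but the last two steps. So in some window $W_n$, the policy $\pi^*$ gains information
$$G\ge(\mathrm{OPT}-2\log K)/(1.5b).$$

Draw independent variables $m_t$, $t\in W_n$, in advance, as in Step 2. Follow $\pi^*$, but after its step $t\in W_n$ insert $m_t$ repeats that are hidden from $\pi^*$. Do this as long as the earlier repeats total at most $n$, and call such steps *active*. At most $2n$ repeats are inserted, so every block ends by time $T$.

Let $X$ be the expected sum of $z_0$ over the active steps. Since $m_t$ is independent of everything before its block, the expected information in the blocks is at most $\frac54X$.

By Markov's inequality, $\sum_tm_t\le n$ with probability at least $1/2$. For any such values of the $m_t$, every step of the window is active. The blocks then contain all the data that $\pi^*$ collects in the window, and carry information at least $G$. Hence $X\ge\frac25G$.

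There are at most $2n$ active steps, and all other steps have non-negative expected reward. Using $\gamma_n\le Kb$, the return is at least
$$\frac{\frac25G-2\gamma_n}{4b}\ge\frac{\mathrm{OPT}-2\log K}{15b^2}-\frac K2\ge\frac{\mathrm{OPT}}{15b^2}-K .$$

**Part (b).** Take $T$ actions, each revealing its own independent fair bit of $\theta$. Then $r_t^{\rm sum}=\log2$ if step $t$ is the first use of an action that is later used again, and $r_t^{\rm sum}=0$ otherwise. A maximizer therefore almost surely uses exactly $T/2$ actions, twice each.

**Part (c).** Let $x=T^{-1/2}\le1/10$. Take $T$ actions of each of two types, with independent parameters.

- A type A action reveals a fixed bit of entropy $x/3$. Its expected $r^{\rm dl}$ is $x/3$ on first use and $0$ afterwards. These actions give $\mathrm{OPT}\ge\sqrt T/3$.
- A type B action flips a coin whose bias $u$ equals $1$ with probability $x^2$, and equals $x$ otherwise.

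For type B we have $x\le\mathbb Eu\le x(1+x)$ and $\mathbb Eu^2=x^2(2-x^2)$. Both outcomes give a non-negative $r^{\rm dl}$. So a first use has expected reward at least
$$\mathbb Eu\,\log\frac{\mathbb Eu^2}{(\mathbb Eu)^2}\ge x\log\frac{2-x^2}{(1+x)^2}>\frac x3 .$$

Suppose a policy uses type A with positive probability. Replace each such use by a fresh type B action, and simulate the type A outcome privately. Since the type B actions are interchangeable and at most $T$ are opened, they can be relabelled so that the replacements are never used again. The other rewards keep their distribution, and the expected return strictly increases.

A maximizer therefore uses only type B. Its information gain is at most the entropy of the type B parameters, which is $T\,H_{\rm bin}(1/T)\le\log(eT)$. $\square$
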